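# Optimal Kernel Selection and Dense Convex Quadratically Constrained Programming in $\tilde O(pm^2+m^\omega)$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel Fisher discriminant analysis (KFDA), the best convex combination of $p$ kernels on $m$ examples can be found by convex optimization. An interior-point method does so in about $\sqrt p$ Newton steps, each of which reads every Gram matrix and factors an $m\times m$ matrix. We show that the whole problem costs little more than one such step. A deterministic method finds the optimal kernel to relative accuracy $\epsilon$ in

$$O\big((pm^2\log^{3/2}p+m^\omega)\log(p/\epsilon)\big)$$

exact arithmetic operations, where $\omega$ is the exponent of matrix multiplication. The bound does not depend on the regularization parameter or on the conditioning of the Gram matrices, and the term $pm^2$ is necessary at high accuracy. The same bound holds for convex quadratically constrained programs with $p$ dense constraints and $m$ variables, with normalized data and additive error $\epsilon$ in the objective and constraints.

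## 1. Introduction

Kim et al. (2006) showed that maximizing the Fisher discriminant ratio (FDR) over a convex set of kernels is a convex problem. For combinations of $p$ given kernels, they argued that selecting the kernel is not much more expensive than training one classifier. Their argument counts the cost of one Newton step, and they left the design of a special-purpose solver to later work.

In the worst case, the number of steps matters. Table 1 lists the bounds that follow from existing methods. Each is polynomially larger than $pm^2+m^\omega$, which is the cost of reading the Gram matrices and carrying out KFDA with one kernel.

*Table 1.* Operation counts for $p$ dense kernels, $m$ examples and accuracy $\epsilon$. The first four rows multiply a published iteration count by the cost of an iteration. Logarithmic factors are omitted.

| Method | Operations |
|---|---|
| Barrier method (Nesterov & Nemirovskii, 1994) | $p^{1/2}(pm^2+m^\omega)$ |
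| Cutting planes in the kernel weights (Jiang et al., 2020) | $p(pm^2+m^\omega)+p^3$ |
| Cutting planes in the discriminant (Jiang et al., 2020) | $pm^3$ |
| Ball acceleration (Manoj & Patel, 2026) | $\min\{p,m\}^{1/3}\epsilon^{-2/3}(pm^2+m^\omega)$ |
| This paper | $pm^2+m^\omega$ |

In this paper, we remove the gap, up to logarithmic factors and in exact arithmetic. Our method minimizes the maximum of any $p$ convex quadratic functions whose sum is strictly convex. It therefore also applies to convex quadratically constrained quadratic programs (QCQPs). For dense QCQPs with $p\ge m^{\omega-2}$, its cost is nearly linear in the size of the input.

The method still takes about $\sqrt p$ steps to halve the duality gap, but the average cost of a step is only about $\sqrt p\,m^2$. Two obstacles must be overcome.

The first is that a step cannot afford to read all the Gram matrices. We keep an out-of-date model of each kernel, and use a tree of partial sums to find the few models that need to be renewed.

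The second is that renewing one model changes the Newton system by a matrix of full rank, so the usual low-rank updates do not apply. We add a proximal term, which keeps the full-rank part of the system within condition number $O(p)$ of a fixed matrix while the gap is halved. One factorization then serves as a preconditioner for all of those steps.

### 1.1. Outline

We write kernel selection as a minimax problem and state the main results in §2. We describe and analyze the method in §3. Further applications and a lower bound are given in §4. We discuss related work in §5 and conclude in §6. One counting argument is deferred to Appendix A.

### 1.2. Notation and Definitions

We count arithmetic operations, comparisons and square roots on real numbers. We fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied, and positive definite ones inverted, in $O(m^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025), or $\omega=3$ for ordinary linear algebra. Throughout, $p\ge2$ and $0<\epsilon\le1/2$. We write $\Theta=\{\theta\in\mathbb R^p\mid\theta\succeq0,\ \mathbf 1^T\theta=1\}$.

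For $A\succeq0$, we define

$$\|h\|_A=(h^TAh)^{1/2},\qquad \|e\|_{A*}=\sup\{e^Th\mid\|h\|_A\le1\}.$$

The second quantity is finite exactly when $e=Aw$ for some $w$, in which case it equals $\|w\|_A$. If $A\succeq\sum_iA_i$ with $A_i\succeq 0$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_ie_i\Big\|_{A*}^2\le\sum_i\|e_i\|_{A_i*}^2. \tag{1}$$

## 2. Kernel Selection as a Minimax Problem

### 2.1. Setup

We are given $m_+$ positive and $m_-$ negative examples, with $m=m_++m_-$, positive semidefinite Gram matrices $G_1,\dots,G_p\in\mathbb R^{m\times m}$, and a regularization parameter $\lambda>0$. Let $a\in\mathbb R^m$ have entries $1/m_+$ on the positive examples and $-1/m_-$ on the negative ones. Let $J$ be block diagonal, with blocks $m_\pm^{-1/2}(I-\mathbf 1\mathbf 1^T/m_\pm)$.

Kim et al. (2006, §3.2) show that the maximum FDR achievable with the Gram matrix $G=\sum_i\theta_iG_i$ is

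$$F(\theta)=\frac1\lambda\Big[a^TGa-a^TGJ(\lambda I+JGJ)^{-1}JGa\Big]. \tag{2}$$

The kernel selection problem is to maximize $F$ over $\Theta$. We denote its optimal value by $F^\star$.

### 2.2. Minimax Form

Define the nonnegative, strictly convex quadratic functions

$$q_i(x)=(a-Jx)^TG_i(a-Jx)+\lambda\|x\|^2. \tag{3}$$

Minimizing over $x\in\mathbb R^m$ and comparing with (2), we see that

$$\lambda F(\theta)=\min_x\sum_i\theta_iq_i(x),\qquad\theta\in\Theta.$$

It follows that $\max_iq_i(x)\ge\lambda F^\star$ for every $x$. Since $J$ is a diagonal matrix plus a matrix of rank two, the coefficients of all the $q_i$ can be formed in $O(pm^2)$ operations.

From now on, $q_1,\dots,q_p$ are arbitrary convex quadratic functions on $\mathbb R^m$ whose sum is strictly convex. Let $x_0$ minimize their average, and put

$$\bar q=\frac1p\sum_iq_i(x_0),\qquad\Delta=\max_iq_i(x_0)-\bar q.$$

Thus $\Delta$ is the duality gap of the uniform weights.

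### 2.3. Main Results

**Theorem 1.** *There is a deterministic algorithm that, given convex quadratic functions $q_1,\dots,q_p$ on $\mathbb R^m$ with strictly convex sum, finds $\hat x\in\mathbb R^m$ and $\theta\in\Theta$ with*

$$\max_iq_i(\hat x)-\min_x\sum_i\theta_iq_i(x)\le\epsilon\Delta.$$

*It uses $O(\log(p/\epsilon))$ inversions of matrices of order at most $m+1$, and $O(pm^2\log^{3/2}p\,\log(p/\epsilon))$ other operations.*

For the functions (3), nonnegativity gives $\Delta\le p\bar q\le p\lambda F^\star$. We apply Theorem 1 with accuracy $\epsilon/p$, and then carry out KFDA once with the resulting kernel. This proves the following.

**Theorem 2.** *For any positive semidefinite $G_1,\dots,G_p$ and any $\lambda>0$, weights $\theta\in\Theta$ with $F(\theta)\ge(1-\epsilon)F^\star$, and the corresponding discriminant, can be found deterministically in*

$$O\big((pm^2\log^{3/2}p+m^\omega)\log(p/\epsilon)\big) \tag{4}$$

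*operations.*

## 3. A Path-Following Method with Lazy Updates

In this section we prove Theorem 1. We may assume $\Delta>0$, since otherwise $x_0$ and the uniform weights are optimal.

### 3.1. Barrier and Model

We introduce the variable $z=(x,\tau)\in\mathbb R^{m+1}$ and the slacks $s_i(z)=\tau-q_i(x)$. With $c$ the last unit vector, the problem is

$$\begin{array}{ll}\text{minimize}&c^Tz\\ \text{subject to}&s_i(z)\ge0,\quad i=1,\dots,p.\end{array}$$

Let $z^\star$ be a solution and $q^\star=c^Tz^\star$. We write $Q_i=-\nabla^2s_i$, so that $Q_i\succeq0$ and $Q_ic=0$. The barrier for the $i$th constraint is $\psi_i=-\log s_i$.

For each $i$, the method stores an *anchor* $z_i$, which is the last iterate at which $\psi_i$ was evaluated. We put

$$\bar s_i=s_i(z_i),\qquad g_i=-\nabla s_i(z_i),\qquad H_i=\nabla^2\psi_i(z_i)=\frac{g_ig_i^T}{\bar s_i^2}+\frac{Q_i}{\bar s_i},$$

and abbreviate $\|\cdot\|_{H_i}$ and $\|\cdot\|_{H_i*}$ as $\|\cdot\|_i$ and $\|\cdot\|_{i*}$. Note that $c^Tg_i=-1$. Note also that $\nabla\psi_i(z_i)=g_i/\bar s_i$ satisfies $\|g_i/\bar s_i\|_{i*}\le1$.

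The function $\psi_i$ is self-concordant (Nesterov & Nemirovskii, 1994). We use the following standard consequences, which hold whenever $\rho=\|z-z_i\|_i<1$:

$$\begin{gathered}s_i(z)\ge(1-\rho)\bar s_i,\qquad\nabla^2\psi_i(z)\succeq(1-\rho)^2H_i,\\ \|\nabla\psi_i(z)-\nabla\psi_i(z_i)-H_i(z-z_i)\|_{i*}\le\frac{\rho^2}{1-\rho}.\end{gathered} \tag{5}$$

(A singular $H_i$ causes no difficulty, since $\psi_i$ is constant along its nullspace.)

In place of $\nabla\psi_i$, the method uses the affine model

$$M_i(\zeta)=g_i/\bar s_i+H_i(\zeta-z_i)+e_i.$$

The *error* $e_i$ lets us move the anchor without changing the value of the model at the current iterate. It is then removed gradually.

The method also stores a parameter $t>0$ and a nonnegative convex quadratic function $R$ that does not depend on $\tau$. Our version of the central path equation is $\Psi(\zeta)=0$, where

$$\Psi(\zeta)=tc+\nabla R(\zeta)+\sum_iM_i(\zeta).$$

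The Jacobian of this affine map is

$$H=\nabla^2R+T+V,\qquad T=\sum_i\frac{Q_i}{\bar s_i},\qquad V=\sum_i\frac{g_ig_i^T}{\bar s_i^2}.$$

The nullspace of $T$ is spanned by $c$, and $c^TVc>0$, so $H\succ0$. We denote the unique root of $\Psi$ by $\hat z$.

### 3.2. The Algorithm

Let $D$ be the smallest power of two with $D\ge\sqrt p$, and set

$$L=1+\log_2D,\qquad\delta=10^{-3}L^{-3/2},\qquad n=\lceil40\sqrt p/\delta\rceil.$$

Let $K$ be the smallest positive integer with $10(2K+5)p\le\epsilon\delta2^K$. Then $K=O(\log(p/\epsilon))$.

We place the constraints at the leaves of a complete binary tree with fewer than $2p$ leaves, padding with zero matrices. A node $v$ stores a point $z_v$ and the sum $A_v$ of the matrices $H_i$ below it. At a leaf, the stored point is the anchor. A node at height $l$ has tolerance $\delta_v=(3/4)^l\delta$, where leaves have height zero. Each constraint also has a *decay time* $d_i\in\{1,2,4,\dots,D\}$.

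**Initialization.** With $\sigma=10p\Delta/\delta$, set $z=(x_0,\bar q+\sigma)$, $t=p/\sigma$ and $R=0$. Set $z_v=z$ for every node, and $e_i=0$ and $d_i=D$ for every $i$.

**Phases.** For $k=0,\dots,K-1$, do the following.

1. Compute $\hat z$ exactly, and record $y_i^{(k)}=-c^TM_i(\hat z)$ for every $i$.
2. Add the proximal term $U_k(\zeta)=\frac1{20}\|\zeta-\hat z\|_T^2$ to $R$, using the current $\hat z$ and $T$.
3. Set $B=\nabla^2R$, and invert $P=B+V$. The matrix $B$ stays fixed during the phase, while $P$ follows the changes in $V$.
4. For $j=0,\dots,n-1$, take the following *step*, with $\gamma=1/(n+j)$.
   - *Advance.* Multiply $t$ by $1+\gamma$, divide $R$ by $1+\gamma$, and multiply each $e_i$ by $1-1/d_i$.
   - *Move.* Starting from $z$, apply $\lceil16\sqrt p\rceil$ conjugate gradient iterations to $\Psi(\zeta)=0$, with preconditioner $P$. Replace $z$ by the result.
   - *Refresh.* Visit the root of the tree.

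The $n$ steps of a phase double $t$ and halve $R$.

**Visiting a node $v$.** If $\|z-z_v\|_{A_v}\le\delta_v$, do nothing. Otherwise *reset* $v$, as follows.

- If $v$ is internal, set $z_v=z$, visit both children, and recompute $A_v$ as the sum of their matrices.
- If $v$ is the leaf $i$, replace $e_i$ by $M_i(z)-\nabla\psi_i(z)$. Then set $z_i=z$ and recompute $\bar s_i$, $g_i$ and $H_i$. Let $d_i$ be the largest power of two that exceeds neither $D$ nor the number of steps since this leaf was last reset (or since the start). Update $P^{-1}$ with the Sherman–Morrison formula, first adding the new term of $V$ and then removing the old one.

Note that a refresh does not change the vector $\Psi(z)$.

**Output.** After the last phase, carry out item 1 once more, with $k=K$. Return the first $m$ coordinates $\hat x$ of $\hat z$, and the weights $\theta_i$ proportional to $\sum_{k=0}^Ky_i^{(k)}$.

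### 3.3. Anchors and Errors

We call a move $h$ *short* if $\sum_i\|h\|_i^2\le\delta^2$, with the norms in force when it is made. We will show in §3.5 that every move is short.

**Lemma 1.** *Suppose that the first $N$ moves are short. After each of these steps, $\|z-z_i\|_i\le4\delta$ for all $i$. The total number of resets in these steps is $O(N\sqrt p)$.*

*Proof.* Let $v'$ be the parent of $v$, with $z_{v'}=z$ when $v$ is the root. We claim that after each step

$$\|z_{v'}-z_v\|_{A_v}\le\delta_v.$$

If $v$ was reset, both points equal $z$. If $v$ was visited but not reset, this is the inequality that was tested. If $v$ was not visited, none of $z_{v'}$, $z_v$ and $A_v$ has changed. This proves the claim.

We have $H_i\preceq A_v$ for every node $v$ on the path from the root to leaf $i$. Summing along this path gives $\|z-z_i\|_i\le\delta\sum_l(3/4)^l\le4\delta$.

The matrix $A_v$ changes only when $v$ is reset. Each reset therefore requires the moves since the previous one to have total $A_v$-length greater than $\delta_v$. There are at most $2p/2^l$ nodes at height $l$, and their matrices sum to $\sum_iH_i$. A short move thus has total length at most $\delta(2p/2^l)^{1/2}$, summed over these nodes. The number of resets is at most

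$$N\sum_{l\ge0}(2p/2^l)^{1/2}(4/3)^l=O(N\sqrt p),$$

because $4/3<\sqrt2$. ∎

In particular, a short move ends at distance at most $5\delta$ from each anchor, in that anchor's norm. By (5), the new iterate is strictly feasible, so the resets are well defined.

The next lemma says that the errors stay small, and that their decay disturbs $\Psi$ very little. Its proof is given in Appendix A.

**Lemma 2.** *Suppose that all moves so far are short. At the end of the latest step,*

$$\max_i\|e_i\|_{i*}\le\delta/2,\qquad\sum_i\|e_i/d_i\|_{i*}^2\le(\delta/5)^2.$$

We call the state of the method *centered* if

$$\|z-z_i\|_i\le4\delta,\qquad\|e_i\|_{i*}\le\delta/2\quad(i=1,\dots,p),\qquad\|z-\hat z\|_H\le\delta/4.$$

### 3.4. A Duality Inequality

One inequality controls the duality gap, the proximal term and the condition number. Put $\kappa=5\delta\le0.005$.

**Lemma 3.** *In a centered state, the point $\hat z$ is strictly feasible, and $\|M_i(\hat z)\|_{i*}\le1+\kappa$. The numbers $y_i=-c^TM_i(\hat z)$ satisfy $|y_i\bar s_i-1|\le\kappa$ and $\sum_iy_i=t$. For every $\zeta\in\mathbb R^{m+1}$,*

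$$\sum_iy_is_i(\zeta)+\frac15\|\zeta-\hat z\|_T^2+R(\hat z)+tc^T\hat z\le2p+tc^T\zeta+R(\zeta). \tag{6}$$

*Proof.* We have $\|\hat z-z_i\|_i\le4\delta+\delta/4\le\kappa$, so $\hat z$ is strictly feasible by (5). Adding the bound on $e_i$, we can write

$$M_i(\hat z)=g_i/\bar s_i+H_iw_i,\qquad\|w_i\|_i\le\kappa.$$

This gives the norm bound. Expanding $H_i$, and using $c^Tg_i=-1$ and $Q_ic=0$, we get

$$M_i(\hat z)=y_ig_i+Q_iw_i/\bar s_i,\qquad y_i\bar s_i=1+g_i^Tw_i/\bar s_i.$$

Hence $|y_i\bar s_i-1|\le\kappa$. The equation $c^T\Psi(\hat z)=0$ reads $\sum_iy_i=t$.

Now fix $\zeta$, and put $r_i=\|\zeta-z_i\|_{Q_i}^2/\bar s_i$. Since $s_i$ is quadratic,

$$g_i^T(\zeta-z_i)=\bar s_i-s_i(\zeta)-\bar s_ir_i/2.$$

Using $\sqrt{r_i}\le(1+r_i)/2$, we obtain

$$\begin{aligned}M_i(\hat z)^T(\zeta-z_i)&\le1+\kappa-y_is_i(\zeta)-(1-\kappa)r_i/2+\kappa\sqrt{r_i}\\&\le1+3\kappa/2-y_is_i(\zeta)-(1/2-\kappa)r_i.\end{aligned}$$

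We also have

$$M_i(\hat z)^T(z_i-\hat z)\le\kappa(1+\kappa),\qquad r_i\ge\frac{\|\zeta-\hat z\|_{Q_i}^2}{2\bar s_i}-\kappa^2.$$

Together these bounds give

$$M_i(\hat z)^T(\zeta-\hat z)\le2-y_is_i(\zeta)-\frac{\|\zeta-\hat z\|_{Q_i}^2}{5\bar s_i}.$$

We sum over $i$ and substitute $\sum_iM_i(\hat z)=-tc-\nabla R(\hat z)$. Convexity gives $\nabla R(\hat z)^T(\zeta-\hat z)\le R(\zeta)-R(\hat z)$, and (6) follows. ∎

Taking $\zeta=z^\star$ in (6), we find

$$\frac15\|z^\star-\hat z\|_T^2+R(\hat z)+t(c^T\hat z-q^\star)\le2p+R(z^\star). \tag{7}$$

All three terms on the left are nonnegative.

### 3.5. Centrality and Conditioning

**Lemma 4.** *Every move is short. Initially and after every step, the state is centered and $\|z-\hat z\|_H\le\delta/5$. Before each phase, and after the last one, $R(z^\star)\le p$.*

*Proof.* We use induction on the steps.

*The initial state.* Here $\bar s_i=\sigma-(q_i(x_0)-\bar q)>0$, and $\sum_ig_i=-pc$ by the choice of $x_0$. Therefore

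$$\Psi(z)=\sum_i\frac{g_i}{\bar s_i}\cdot\frac{q_i(x_0)-\bar q}{\sigma}.$$

The numbers $q_i(x_0)-\bar q$ sum to zero and are at most $\Delta$, so their absolute values sum to at most $2p\Delta$. Thus

$$\|z-\hat z\|_H=\|\Psi(z)\|_{H*}\le2p\Delta/\sigma=\delta/5.$$

The other conditions are immediate.

*The start of a phase.* We use a superscript $0$ for quantities just before the proximal term is added. Since $R^0(z^\star)\le p$, inequality (7) gives

$$U_k(z^\star)\le3p/4,\qquad R^0(\hat z^0)+t^0(c^T\hat z^0-q^\star)\le3p. \tag{8}$$

Hence $R(z^\star)\le2p$ throughout the phase, and $R(z^\star)\le p$ at its end, when $R$ has been halved.

Adding $U_k$ does not change $\hat z$. It replaces $H$ by $H+T/10\preceq1.1H$, so the state remains centered.

*The condition number.* Consider the centered state at the beginning of any step of this phase. We have $t\le2t^0$, and $R(\hat z^0)\le R^0(\hat z^0)$ because $U_k(\hat z^0)=0$. Taking $\zeta=\hat z^0$ in (6), and using (8) and $c^T\hat z\ge q^\star$, we obtain

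$$\sum_iy_is_i(\hat z^0)\le2p+t(c^T\hat z^0-q^\star)+R(\hat z^0)\le8p.$$

By (5) and Lemma 3, the $i$th term on the left is at least $(1-\kappa)^2\bar s_i^0/\bar s_i$. Thus $1/\bar s_i\le9p/\bar s_i^0$ for every $i$. Since $B\succeq T^0/10$, this gives

$$T\preceq9pT^0\preceq90pB.$$

Let $\Psi'$, $H'$ and $\hat z'$ denote the map, its Jacobian and its root after the advance. The advance does not change $T$ or $V$, and it leaves $B/2\preceq\nabla^2R\preceq B$. Therefore

$$\tfrac12P\preceq H'\preceq91pP. \tag{9}$$

The lower bound is the reason for the proximal term. Without it, the coefficients $1/\bar s_i$ in $T$ could fall by a factor of order $p$ as well as rise by one.

*The advance.* By (7), $R(\hat z)\le4p$. Since $R$ is a nonnegative quadratic function with $\nabla^2R\preceq H$, we have

$$\|\nabla R(\hat z)\|_{H*}\le\sqrt{2R(\hat z)}\le\sqrt{8p}.$$

From $\Psi(\hat z)=0$, Lemma 3 and (1), it follows that $\|tc\|_{H*}\le\sqrt{8p}+(1+\kappa)\sqrt p$. Now

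$$\Psi'(\hat z)=\gamma tc-\frac{\gamma}{1+\gamma}\nabla R(\hat z)-\sum_i\frac{e_i}{d_i},$$

where the quantities on the right are those before the advance. Using $\gamma\le\delta/(40\sqrt p)$, Lemma 2 and (1), we get

$$\|\Psi'(\hat z)\|_{H*}\le7\gamma\sqrt p+\delta/5\le2\delta/5.$$

Since $H/(1+\gamma)\preceq H'\preceq H$, we conclude that $\|\hat z-\hat z'\|_{H'}\le\delta/2$, and hence $\|z-\hat z'\|_{H'}\le3\delta/4$.

*The move.* With preconditioned condition number $\chi$, a run of $j$ conjugate gradient iterations multiplies the error in the $H'$-norm by at most $2e^{-2j/\sqrt\chi}$ (Golub & Van Loan, 2013). By (9), $\chi\le182p$, so our run multiplies it by at most $1/5$. The new iterate $z'$ therefore satisfies

$$\|z'-\hat z'\|_{H'}\le0.15\delta,\qquad\|z'-z\|_{H'}\le0.9\delta.$$

In particular, the move is short.

*The refresh.* The vector $\Psi'(z')$ is unchanged. By (5), the new Jacobian is at least $(1-5\delta)^2H'$. The distance from $z'$ to the new root, in the new norm, is thus at most $0.15\delta/(1-5\delta)\le\delta/5$. Lemmas 1 and 2 give the other two conditions for a centered state. ∎

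### 3.6. Recovering the Kernel Weights

The multipliers from the last phase alone do not certify optimality, because (6) contains the term $R(\zeta)$. Summing over the phases removes this term.

Let $t_k$ and $R_k$ be the values of $t$ and $R$ when $y^{(k)}$ is recorded, and define $U_K$ by the same formula as the other $U_k$. Then

$$t_k=\frac{2^k\delta}{10\Delta},\qquad R_k=\sum_{j<k}2^{j-k}U_j,$$

so that $\sum_{k=0}^KR_k\le\sum_{k=0}^KU_k$. By (6), for every $\zeta=(x,\tau)$,

$$\sum_iy_i^{(k)}(\tau-q_i(x))+4U_k(\zeta)+t_kq^\star\le2p+t_k\tau+R_k(\zeta).$$

The terms in $\tau$ cancel, since $\sum_iy_i^{(k)}=t_k$. All the $y_i^{(k)}$ are positive, so $\theta\in\Theta$. Summing over $k$ and dividing by $\sum_kt_k\ge t_K$, we get

$$\sum_i\theta_iq_i(x)\ge q^\star-\frac{2p(K+1)}{t_K}\qquad\text{for all }x.$$

On the other hand, the final $\hat z$ is feasible, and (7) gives $\max_iq_i(\hat x)\le q^\star+3p/t_K$. The duality gap is therefore at most

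$$\frac{(2K+5)p}{t_K}=\frac{10(2K+5)p}{\delta2^K}\Delta\le\epsilon\Delta.$$

### 3.7. Operation Count

The initialization, the output, and items 1–3 of each phase each take $O(1)$ inversions and $O(pm^2)$ other operations.

We do not update the errors one at a time. For each of the $L$ possible decay times $d$, we store the sum of the errors with $d_i=d$, and an advance rescales these $L$ vectors. An individual error is stored as it was at the last reset of its leaf. When it is needed, we multiply it by the appropriate power of $1-1/d_i$. These powers, and the decay time assigned to each elapsed time, are kept in tables that grow by $O(L)$ entries per step.

We also store $\sum_i(g_i/\bar s_i-H_iz_i)$ and the coefficients of $R$, while the root of the tree holds $\sum_iH_i$. An advance and an evaluation of $\Psi(z)$ then cost $O(m^2+Lm)$ operations. A conjugate gradient iteration costs $O(m^2)$, since $H$ and $P^{-1}$ are available explicitly. Apart from resets, a step thus costs $O(\sqrt p\,m^2)$.

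A reset costs $O(m^2)$, including the tests at the children of an internal node and the update of $P^{-1}$ at a leaf. The Sherman–Morrison updates are valid because $B$ plus any nonempty sum of terms $g_ig_i^T/\bar s_i^2$ is positive definite. By Lemma 1, there are $O(\sqrt p)$ resets per step on average.

The $Kn$ steps therefore cost

$$O(Kn\sqrt p\,m^2)=O(Kpm^2/\delta)=O\big(pm^2\log^{3/2}p\,\log(p/\epsilon)\big)$$

operations. This completes the proof of Theorem 1.

## 4. Applications and a Lower Bound

### 4.1. Kernel Ridge Regression

For regression with targets $b\in\mathbb R^m$, the standard kernel learning criterion is

$$C(\theta)=b^T\Big(\lambda I+\sum_i\theta_iG_i\Big)^{-1}b.$$

With $q_i(x)=x^T(\lambda I+G_i)x-2b^Tx$, we have $\min_x\sum_i\theta_iq_i(x)=-C(\theta)$. Let $\bar C$ be the value of $C$ at the uniform weights. Each $\lambda I+G_i$ is at most $p$ times the average of these matrices, so $\Delta\le p\bar C$ and $\min_\Theta C\ge\bar C/p$. Theorem 1 with accuracy $\epsilon/p^2$ thus minimizes $C$ to within a factor $1+\epsilon$, in the number of operations (4).

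### 4.2. Convex Quadratically Constrained Programs

Consider the problem

$$\begin{array}{ll}\text{minimize}&f_0(x)\\ \text{subject to}&f_i(x)\le0,\quad i=1,\dots,p,\\&\|x\|\le1,\end{array} \tag{10}$$

with variable $x\in\mathbb R^m$, where $f_0,\dots,f_p$ are convex quadratic functions. A QCQP with a known bound on the norm of a solution can be scaled to this form.

**Theorem 3.** *Suppose that (10) is feasible, with optimal value $f^\star$, and that $|f_i|\le1$ on the unit ball for $i=0,\dots,p$. A point with*

$$f_0(x)\le f^\star+\epsilon,\qquad f_i(x)\le\epsilon\quad(i=1,\dots,p),\qquad\|x\|^2\le1+\epsilon$$

*can be found deterministically in the number of operations (4).*

*Proof.* Comparing values at $0$ and $\pm x$ on the unit ball gives $\|\nabla f_i(0)\|\le1$ and $\nabla^2f_i\preceq4I$. Hence

$$-1-\|x\|\le f_i(x)\le1+\|x\|+2\|x\|^2\qquad\text{for all }x.$$

Put $f_{p+1}(x)=\|x\|^2-1$ and $\mu=5/\epsilon$. We use the $p+2$ functions $q_0=f_0$ and $q_i=f_0+\mu f_i$, $i=1,\dots,p+1$. Their sum has Hessian at least $2\mu I$, and its gradient at zero has norm at most $\mu(2p+2)$. Thus $\|x_0\|\le p+1$ and $\Delta=O(\mu p^2)$.

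Within the bound (4), Theorem 1 therefore finds $x$ with $\max_iq_i(x)\le q^\star+\epsilon$. Since $q^\star\le f^\star$, this gives

$$f_0(x)+\mu\nu\le f^\star+\epsilon,\qquad\nu=\max\{0,f_1(x),\dots,f_{p+1}(x)\}.$$

We have $\|x\|\le1+\nu/2$, so $f_0(x)\ge-2-\nu/2$. As $f^\star\le1$, it follows that $(\mu-1/2)\nu\le4$, and hence $\nu\le\epsilon$. ∎

### 4.3. A Lower Bound

The term $m^\omega$ in (4) is the best known cost of solving the linear system of KFDA with one arbitrary dense kernel. We now show that the other term cannot be improved at high accuracy, apart from logarithmic factors.

**Proposition 1.** *Let $m\ge8$ be even, $m_+=m_-$, $\lambda=1$ and $\epsilon\le1/(3m)$. Suppose that a randomized algorithm returns $\theta\in\Theta$ with $F(\theta)\ge(1-\epsilon)F^\star$, with probability at least $2/3$, for all Gram matrices with unit diagonal. Then on some input it reads at least $pm(m-1)/12$ entries in expectation.*

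*Proof.* We start from the input $G_1=\dots=G_p=I$. Given $i$ and $j<k$, we form another input by replacing $G_i$ with $I+E$. Here $E_{jk}=E_{kj}=\operatorname{sgn}(a_ja_k)$, and the other entries of $E$ are zero. The new matrix is positive semidefinite and has unit diagonal.

We have $Ja=0$, $\|J\|^2=2/m$, $\|a\|^2=4/m$ and $a^TEa=\|Ea\|^2=8/m^2$. On the modified input, (2) therefore gives

$$\frac4m+\frac{6\theta_i}{m^2}\le F(\theta)\le\frac4m+\frac{8\theta_i}{m^2}.$$

If $\theta_i\le1/2$, then $F(\theta)/F^\star\le1-1/(2m+3)<1-\epsilon$. A correct answer must thus have $\theta_i>1/2$.

With the same random choices, the runs on the two inputs agree until a modified entry is read. So on the original input, the probability of reading such an entry and the probability of returning $\theta_i>1/2$ sum to at least $2/3$. At most one weight can exceed $1/2$. Summing over $i$, $j$ and $k$, the expected number of entries read is at least

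$$(2p/3-1)\,m(m-1)/2\ge pm(m-1)/12.\qquad∎$$

## 5. Related Work

The convex formulation of kernel selection in KFDA is due to Kim et al. (2006), following an alternating method of Fung et al. (2004). Quadratically constrained formulations like that in §2.2 appear in Lanckriet et al. (2004) and Ye et al. (2008). Many practical solvers alternate between training with one kernel and updating the weights (Sonnenburg et al., 2006; Rakotomamonjy et al., 2008).

For low accuracy, reweighting and ball acceleration reduce the number of linear systems to the order of $p^{1/3}\epsilon^{-2/3}$ (Ene & Vladu, 2019; Carmon et al., 2020). Manoj and Patel (2026) treat the maximum of $p$ least-squares objectives, which is the setting of (3). These results count linear systems, whereas our savings come from making each system cheaper to form and solve.

The closest work in technique concerns lazy interior-point methods, which go back to the partial updates of Karmarkar (1984). Cohen et al. (2019), Lee et al. (2019) and van den Brand (2020) follow the central path with errors that are small in each constraint, though not in aggregate. We use that idea, as well as their way of counting changes over dyadic time scales.

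Those methods apply to linear constraints or to blocks of small dimension, for which each change to the Newton system has low rank. Wei and Ye (2025) allow large second-order cones, but their bound is a matrix multiplication cost in the total dimension of the cones, which is about $pm$ here. Nearly linear time is known for tall dense linear programs (van den Brand et al., 2020).

Several other ingredients have precedents. Dong et al. (2021) search a tree of random sketches to find coordinates that have changed. Rodomanov and Kropotov (2016) keep a separate Taylor model for each term of a smooth sum. Proximal terms (Rockafellar, 1976) and the reuse of a factorization as a preconditioner are classical.

Two recent preprints pursue related goals. *Solving Linear Programs in Truly Matrix Multiplication Time* (2026) uses logarithmically many outer iterations for linear programming. *Semidefinite Programming Faster than $n^{3.5}$* (2026) overcomes the cost of reading every constraint matrix at every step. It gives a randomized bound of $n^{13/4+o(1)}$ for dense semidefinite programs of order $n$ with about $n$ constraints. This corresponds to $m^{13/4+o(1)}$ for the semidefinite formulation of Kim et al. (2006) with $p=m$, where (4) is $\tilde O(m^3)$.

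To our knowledge, the bound (4) is new both for kernel selection and for convex QCQPs. It rests on the deterministic tree in Lemma 1, the decay rule in Lemma 2, and the use of the proximal term to obtain (9).

## 6. Conclusions

We have shown that, up to logarithmic factors, selecting the optimal convex combination of kernels in KFDA costs no more than reading the Gram matrices and carrying out KFDA once. The same method solves dense convex QCQPs, to additive accuracy on normalized data, in nearly linear time when $p\ge m^{\omega-2}$.

Our bounds count exact arithmetic operations. We have not analyzed rounding errors or implemented the method, and the constants in §3.2 were chosen to simplify the proofs. Kernel learning with the hinge loss has $O(m)$ linear constraints in addition to the $p$ quadratic ones, so Theorem 3 gives only $\tilde O(pm^2+m^3)$ for its QCQP formulation. Whether $m^3$ can be replaced by $m^\omega$ there remains open.

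## A. Proof of Lemma 2

For a decay time $d$, define $\ell(d)=1+\log_2(D/d)$, so that $1\le\ell(d)\le L$. We first show that

$$\|e_i\|_{i*}\le56\,\delta^2\ell(d_i) \tag{11}$$

at all times. This holds initially. Between resets of leaf $i$, the norm is fixed and $e_i$ only shrinks, so it suffices to check (11) just after a reset.

Consider a reset that changes the decay time from $d'$ to $d$. At least $d$ steps have passed since the previous reset, so the error has been multiplied by at most $e^{-d/d'}$. The reset adds

$$\nabla\psi_i(z_i)+H_i(z-z_i)-\nabla\psi_i(z)$$

to the error, where $z_i$ is the old anchor and $\|z-z_i\|_i\le5\delta$. By (5), the new error has new norm at most

$$\frac1{1-5\delta}\Big(56\,\delta^2\ell(d')e^{-d/d'}+\frac{25\delta^2}{1-5\delta}\Big)\le56\,\delta^2\Big((1+6\delta)\ell(d')e^{-d/d'}+\frac12\Big).$$

We must show that the last bracket is at most $\ell(d)$. There are two cases.

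- If $d<d'$, then $\ell(d)\ge\ell(d')+1$. The bracket is at most $\ell(d')+6\delta L+1/2\le\ell(d)$.
- If $d=2^kd'$ with $k\ge0$, then $\ell(d')=\ell(d)+k\le(k+1)\ell(d)$. Since $(k+1)e^{-2^k}\le1/e$, the bracket is at most $\ell(d)/2+1/2\le\ell(d)$.

This proves (11). In particular, every error has norm at most $\eta=56\,\delta^2L\le\delta/2$, which is the first assertion.

We turn to the second assertion. The constraints with $d_i=D$ contribute at most $p\eta^2/D^2\le\eta^2$ to the sum.

Now fix $d<D$ and an integer $j\ge0$. Let $S$ be the set of constraints with $d_i=d$ for which the number of steps taken since the last reset lies in $[jd,(j+1)d)$. Every constraint with $d_i=d$ has been reset at least once, so it belongs to one such set. For $i\in S$, we have $\|e_i\|_{i*}\le\eta e^{-j}$.

Since $d<D$, the last reset of each $i\in S$ came fewer than $2d$ steps after the one before it (or after the start). During those steps, the moves had total length greater than $\delta$ in the norm of constraint $i$. All of those steps are among the most recent $(j+3)d$.

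For each move $h$, the vector $(\|h\|_1,\dots,\|h\|_p)$ of its lengths in the $p$ constraint norms then in force has Euclidean norm at most $\delta$. The sum of these vectors over the most recent $(j+3)d$ steps has Euclidean norm at most $(j+3)d\delta$, and its entries in $S$ exceed $\delta$. Therefore $|S|\le(j+3)^2d^2$, and

$$\sum_{i:\,d_i=d}\|e_i/d_i\|_{i*}^2\le\eta^2\sum_{j\ge0}(j+3)^2e^{-2j}\le12\eta^2.$$

Summing over the $L$ possible decay times, we obtain

$$\Big(\sum_i\|e_i/d_i\|_{i*}^2\Big)^{1/2}\le\sqrt{12L}\,\eta=56\sqrt{12}\,L^{3/2}\delta^2\le\delta/5,$$

by the choice $\delta=10^{-3}L^{-3/2}$. ∎
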